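\documentclass[12pt]{article}
\usepackage[margin=2.9cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\col}{\mathsf{col}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathcal{F}}

\title{Chromatic Memory: Exact State Complexity for Winning Conditions and Factorial Bounds for Preference Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a game on an edge-colored graph, the memory of a strategy is \emph{chromatic} if it is updated from the colors of the edges alone. Kozachinskiy (2022) asked how many states of chromatic memory are needed to replace a winning strategy with $q$ states of general memory in a deterministic turn-based arena with $n$ nodes. He placed the worst case between $q^{n-3}$ and $(q+1)^n$. We prove that it is exactly $(q+1)^n-1$ for all $n\ge4$ and $q\ge2$. The lower bound uses five colors, one starting node and a safety condition.

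For preference relations, where the new strategy has to be at least as good as the old one from every node, the known bounds were $q^{n-3}$ and $(qn+1)^n$. We show that $n!\,q^n$ states always suffice. For $n\ge4$ and $q\ge2$, we show that $n!\,q^n/2$ states can be necessary with $n+4$ colors, and $n!\,q^n/4$ with five colors. For preference relations with a fixed number of equivalence classes, we find the exact value for all $q\ge2$ and all sufficiently large $n$, when the number of colors is not restricted.
\end{abstract}

\section{Introduction}

Two players move a token forever along the edges of a finite directed graph, called an arena. Each node belongs to Player 0 or to Player 1, and the owner of the current node selects the next edge. Edges carry colors, and the outcome of a play is its infinite sequence of colors. The objective of Player 0 is given either by a \emph{winning condition}, which is a set of acceptable outcomes, or by a \emph{preference relation}, which orders the outcomes from worse to better.

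In reactive synthesis, a strategy of Player 0 is a controller, and one wants to implement it by a small finite automaton. The automaton reads the play, and each move is computed from the current node and the current state. The number of states that are needed depends on what the automaton is allowed to read. This paper determines the worst-case difference between the two standard conventions.

\subsection{Chromatic strategies}

A \emph{general} memory reads the edges of the play, while a \emph{chromatic} memory reads only their colors. Suppose that Player 0 wins in an $n$-node arena with $q$ states of general memory. Le Roux~\cite{leroux} proved that $2^{q(n^2+1)}$ states of chromatic memory are then enough to win. Kozachinskiy~\cite{koz} set the goal of finding the exact cost of this conversion. He proved that $(q+1)^n$ states suffice, and that $q^{n-3}$ states can be necessary for every $n\ge4$. For preference relations he proved the upper bound $(qn+1)^n$, with no separate lower bound.

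To our knowledge, these bounds have not been improved since. For fixed $q\ge2$ they leave an exponential gap for winning conditions and a superexponential gap for preference relations. For instance, the cost of converting one bit of general memory was only known to lie between $2^{n-3}$ and $3^n$ in the first case, and between $2^{n-3}$ and $(2n+1)^n$ in the second.

\subsection{Example}
\label{subsec:example}

The strategy constructed in \cite{koz} records, for each node, either one of the $q$ original states or the fact that the token cannot be at this node. The question is whether this additional option really has to be paid for at every node.

Let two nodes $v_1,v_2$ of Player 1 have edges of the same color $\mathtt z$ into a node $t$ of Player 0. Let the original strategy answer at $t$ with the color $\mathtt c$ if the token came from $v_1$, and with $\mathtt d$ if it came from $v_2$. Declare exactly the outcomes of this strategy to be winning. Just before $\mathtt z$ is read, the colors seen so far may be compatible with
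\[
\text{(1) } v_1\text{ only},\qquad \text{(2) } v_2\text{ only},\qquad \text{(3) both } v_1\text{ and }v_2.
\]
A chromatic memory has to distinguish (1) from (2), as they call for different answers. It does not have to distinguish (1) from (3), as in both cases it can behave as if the token came from $v_1$.

So the situations that we want to count are not pairwise distinguishable, and the usual way of proving lower bounds on automata does not apply to them. We show instead that, in a suitable arena, storing two such situations in one state forces the memory to store very many other combinations. This costs more states than it saves.

\subsection{Our contribution}

The table gives the worst-case number of chromatic states for $n\ge4$ and $q\ge2$, with no restriction on the number of colors.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{Kozachinskiy \cite{koz}} & \multicolumn{2}{c}{This paper}\\
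 & lower & upper & lower & upper\\ \hline
Winning conditions & $q^{n-3}$ & $(q+1)^n$ & $(q+1)^n-1$ & $(q+1)^n-1$\\
Preference relations & $q^{n-3}$ & $(qn+1)^n$ & $n!\,q^n/2$ & $n!\,q^n$
\end{tabular}
\end{center}

The first row answers the question of \cite{koz} in this range of parameters. Its substance is the lower bound, which uses five colors, as does the lower bound of \cite{koz}.

In the second row, the upper bound is improved by a factor of at least $n^n/n!=e^{n-o(n)}$. The lower bound shows that preference relations are much more expensive than winning conditions: for fixed $q\ge2$, the worst case is $\Theta(n\log n)$ bits of chromatic memory instead of $\Theta(n)$. With five colors we still obtain the lower bound $n!\,q^n/4$.

We also treat the intermediate case of preference relations with at most $k+1$ equivalence classes, again for $n\ge4$, $q\ge2$ and any number of colors. We determine the cost up to a factor of $2$ for every $1\le k<n$. When $n$ is large enough in terms of $k$, the cost is exactly
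\[
\sum_{i=0}^k(-1)^{k-i}\binom ki(iq+1)^n .
\]

\subsection{Other related works and open problems}

Chromatic memory goes back to Kopczy\'nski~\cite{kop}, and it underlies the characterization of arena-independent finite-memory determinacy by Bouyer et al.~\cite{bouyer}. Most comparisons with general memory fix a winning condition and ask for a bound that holds in all arenas. In that setting, Casares~\cite{casares} separated the two kinds of memory, and Casares, Colcombet and Lehtinen~\cite{ccl} obtained a gap exponential in the number of colors. Kozachinskiy~\cite{kozinf} gave a condition over finitely many colors with general memory $2$ and unbounded chromatic memory. Casares and Ohlmann~\cite{co} showed that both quantities are computable for $\omega$-regular conditions. These results do not determine the cost of the conversion in terms of $n$ and $q$.

Several ingredients of our proofs come from earlier work. From \cite{koz} we take the use of partial functions from nodes to memory states, the rule of following the predecessor with the best priority, and the reduction of preference relations to an ordering of the nodes. What we add in the upper bound is that only the relative order of the priorities has to be stored, and that this order may be refined freely. Ordered partitions are updated in a similar way in constructions for B\"uchi automata~\cite{kw}.

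Our lower-bound arena shares three features with that of \cite{koz}, which in turn builds on Jir\'askov\'a and Pighizzini~\cite{jp}: a cycle of nodes of Player 1, a counter modulo $q$, and a single node where Player 0 reports whether the counter is zero. Letters that generate a rich monoid of transformations are a standard tool in state complexity; compare the full automata of Yan~\cite{yan}. The principle that one identification of states implies others is familiar from the minimization of incompletely specified machines~\cite{pu}.

We do not close the remaining factor of $2$ for arbitrary preference relations. We also leave open whether $(q+1)^n-1$ can be attained with two colors, and our lower bounds do not cover arenas with fewer than four nodes.

\medskip

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:exact} states the results and reduces them to one upper bound and one lower bound. These are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.

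\section{Preliminaries}
\label{sec:prelim}

We work in the model of \cite{koz}. We write $[k]=\{1,\dots,k\}$ and $\mathbb Z_q=\mathbb Z/q\mathbb Z$.

\subsection{Arenas and strategies}

An \emph{arena} over a set of colors $C$ consists of a finite set of nodes $V=V_0\sqcup V_1$ and a finite set of edges $E\subseteq V\times C\times V$, with at least one edge leaving each node. The edge $(u,\kappa,v)$ goes from $u$ to $v$ and has color $\kappa$. The \emph{coloring} of a path is the sequence of the colors of its edges. At each node there is a path of length $0$.

A \emph{strategy} $S$ (always of Player 0) assigns to each finite path ending in a node $v\in V_0$ an edge leaving $v$. An \emph{$S$-play} is a finite or infinite path in which every edge leaving a node of $V_0$ is the one that $S$ assigns to the preceding part of the path. For $U\subseteq V$, let $\col(S,U)\subseteq C^\omega$ be the set of colorings of the infinite $S$-plays that start in $U$. We write $\col(S,v)$ for $\col(S,\{v\})$.

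\subsection{Winning conditions and preference relations}

A strategy $S$ \emph{wins from $v$} for a winning condition $W\subseteq C^\omega$ if $\col(S,v)\subseteq W$.

A \emph{preference relation} is a total preorder $\sqsubseteq$ on $C^\omega$, larger outcomes being better for Player 0. Its \emph{classes} are the classes of the equivalence ``$\alpha\sqsubseteq\beta$ and $\beta\sqsubseteq\alpha$''. A strategy $S_2$ is \emph{at least as good as $S_1$ from $v$} if for each $\beta\in\col(S_2,v)$ there is $\alpha\in\col(S_1,v)$ with $\alpha\sqsubseteq\beta$.

A winning condition $W$ corresponds to the preference relation with at most two classes that puts $W$ above its complement. For this relation, $S_2$ is at least as good as $S_1$ from $v$ exactly when $S_2$ wins from $v$ or $S_1$ does not.

\subsection{Memory structures}

A \emph{$q$-state strategy} $S$ is given by a set $M$ of $q$ states, an initial state $m_{init}$, a transition function $\delta\colon M\times E\to M$, and an edge $S(v,m)$ leaving $v$ for each $v\in V_0$ and $m\in M$. After a path that ends in $v\in V_0$ and takes the automaton $(M,m_{init},\delta)$ to the state $m$, the strategy plays $S(v,m)$. It is \emph{chromatic} if $\delta(m,e)$ depends only on $m$ and the color of $e$.

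Throughout, $S_1$ denotes a $q$-state strategy with memory $(M,m_{init},\delta)$, and $S_2$ denotes a chromatic strategy in the same arena. We regard the memory of $S_2$ as an automaton over $C$ with transition function $\sigma$, and write $x(w)$ for its state after a word $w\in C^*$. For $U\subseteq V$ and $w\in C^*$ we define two sets.
\begin{itemize}
\item $R(U,w)$ consists of the pairs $(v,m)$ such that some $S_1$-play from $U$ with coloring $w$ ends in $v$ and leaves $S_1$ in the state $m$.
\item $P(U,w)$ consists of the endpoints of the $S_2$-plays from $U$ with coloring $w$.
\end{itemize}

\begin{lemma}
\label{lem:prefix}
We have $\col(S_2,U)\subseteq\col(S_1,U)$ if and only if $P(U,w)\neq\varnothing$ implies $R(U,w)\ne\varnothing$ for every $w\in C^*$.
\end{lemma}
\begin{proof}
The ``only if'' part holds because each finite $S_2$-play extends to an infinite one. Conversely, let $\beta\in\col(S_2,U)$. The finite $S_1$-plays from $U$ whose colorings are prefixes of $\beta$ form a finitely branching forest with finitely many roots. By assumption, it contains plays of every length. K\H{o}nig's lemma gives an infinite $S_1$-play from $U$ with coloring $\beta$.
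\end{proof}

\subsection{Labelings and chains}

Let $|V|=n$. A \emph{labeling} is a partial function from $V$ to $M$. We identify it with its graph, a subset of $V\times M$. Thus $f\subseteq g$ means that $f$ is a restriction of $g$.

\begin{definition}
For $1\le k\le n$, a \textbf{$k$-chain} is a set of $k$ labelings of the form $\varnothing\neq f^1\subsetneq f^2\subsetneq\dots\subsetneq f^k$.
\end{definition}

The \emph{top} of this chain is $f=f^k$. The \emph{level} $\ell(v)$ of a node $v\in\dom f$ is the least $i$ with $v\in\dom f^i$. This gives a bijection between $k$-chains and pairs $(f,\ell)$, where $f$ is a labeling and $\ell\colon\dom f\to[k]$ is a surjection. We use both descriptions. By inclusion--exclusion over the set of levels, the number of $k$-chains is
\[
N_k=N_k(n,q)=\sum_{i=0}^k(-1)^{k-i}\binom ki(iq+1)^n .
\]
The description by pairs also shows that
\[
N_1=(q+1)^n-1,\qquad N_n=n!\,q^n,\qquad N_k\le(kq+1)^n .
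\]

\begin{lemma}
\label{lem:extend}
Let $1\le k\le n$. Every set of at most $k$ nonempty labelings that is totally ordered by inclusion is contained in a $k$-chain.
\end{lemma}
\begin{proof}
Go from the empty labeling to a total one by adding one node at a time, passing through all the given labelings. This produces an $n$-chain. Delete $n-k$ of its members that are not among the given ones.
\end{proof}

\section{Exact Statements of the Results and Overviews of the Proofs}
\label{sec:exact}

\begin{definition}
Let $Q_k(n,q)$ be the least $Q$ with the following property. For every set of colors, every preference relation with at most $k+1$ classes, every $n$-node arena and every $q$-state strategy $S_1$ in it, some chromatic strategy with at most $Q$ states is at least as good as $S_1$ from every node. Define $Q_\infty(n,q)$ in the same way, with no restriction on the number of classes.
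\end{definition}

Thus $Q_1(n,q)$ is the cost of the conversion for winning conditions. Our main result gives its value.

\begin{theorem}
\label{thm:win}
For all $n\ge4$ and $q\ge2$,
\[
Q_1(n,q)=(q+1)^n-1 .
\]
Moreover, there are an $n$-node arena with five colors, a node $u$ and an $\omega$-regular safety condition such that a $q$-state strategy wins from $u$, while every chromatic strategy that wins from $u$ has at least $(q+1)^n-1$ states.
\end{theorem}

The assumption $q\ge2$ is necessary, since a $1$-state strategy is already chromatic.

\begin{theorem}
\label{thm:pref}
For all $n,q\ge1$ we have $Q_\infty(n,q)\le n!\,q^n$. For all $n\ge4$ and $q\ge2$ we have $Q_\infty(n,q)\ge n!\,q^n/2$. This lower bound is attained with $n+4$ colors, and the lower bound $n!\,q^n/4$ holds with five colors.
\end{theorem}

\begin{theorem}
\label{thm:classes}
Let $n\ge4$, $q\ge2$ and $1\le k<n$, and put $N_k^*=\min_{k\le h\le n}N_h(n,q)$. Then
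\[
N_k^*/2\ \le\ \min\{N_k^*,\ n!\,q^n/2\}\ \le\ Q_k(n,q)\ \le\ N_k^* .
\]
Furthermore, for every $k\ge1$ there is $n_0$ such that $Q_k(n,q)=N_k(n,q)$ for all $n\ge n_0$ and $q\ge2$.
\end{theorem}

All three theorems follow from two statements about nested sets of starting nodes. The first one is the upper bound.

\begin{theorem}
\label{thm:upper}
Let $1\le k\le n$, let $S_1$ be a $q$-state strategy in an $n$-node arena, and let $U_1\subseteq\dots\subseteq U_k\subseteq V$. Then there is a chromatic $N_k(n,q)$-state strategy $S_2$ with $\col(S_2,U_j)\subseteq\col(S_1,U_j)$ for all $j\in[k]$.
\end{theorem}

\begin{proof}[Proof sketch]
The states of $S_2$ are the $k$-chains. For each $j$, some member of the current chain lists the nodes where a play from $U_j$ can be, each with a state in which $S_1$ could be there. The memory does not record which member serves which $j$. When members coincide or become empty, we pad the chain with arbitrary new ones. The padding is harmless, because the update of each member does not depend on the labels of nodes outside its domain. The full proof is in Section~\ref{sec:upper}.
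\end{proof}

The second statement is the lower bound.

\begin{theorem}
\label{thm:lower}
Let $n\ge4$ and $q\ge2$. There are an arena $\mathcal A_n$ with five colors and an arena $\mathcal A_n^+$ with $n+4$ colors, both on the nodes $0,1,\dots,n-1$ and each with a $q$-state strategy $S_1$, for which the following holds. Let $1\le k\le n-1$, and let $S_2$ be a chromatic $Q$-state strategy such that
\begin{equation}
\label{eq:hyp}
\col(S_2,[j])\subseteq\col(S_1,[j])\qquad\text{for all }j\in[k].
\end{equation}
\begin{enumerate}[(a)]
\item In $\mathcal A_n$, we have $Q\ge(q+1)^n-1$.
\item In $\mathcal A_n$, if $k=n-1$, then $Q\ge n!\,q^n/4$.
\item In $\mathcal A_n^+$, either $Q\ge n!\,q^n/2$, or $Q\ge N_h(n,q)$ for some $h$ with $k\le h\le n-2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
To each state of $S_2$ we attach the labelings that describe the situations in which this state is used. We first show that the nonempty ones form a chain. Let $K$ be the size of the longest such chain. If $K<n$, then suitable sequences of colors transform this chain into any $K$-chain in $\mathcal A_n^+$, and into any member of a large family of $K$-chains in $\mathcal A_n$. By the maximality of $K$, these chains are attached to different states. For $K=1$ we get one state for each nonempty labeling, and for larger $K$ we get even more states. When $K\ge n-1$, we count $(n-1)$-chains no two of which lie in a common $n$-chain. The full proof is in Section~\ref{sec:lower}.
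\end{proof}

We now derive the main results.

\begin{proof}[Proof of Theorem~\ref{thm:win}]
For the upper bound, apply Theorem~\ref{thm:upper} with $k=1$ to the set of nodes from which $S_1$ wins. For the lower bound, take $\mathcal A_n$, $u=1$ and $W=\col(S_1,1)$. This is the set of colorings of the infinite paths from a fixed node of a finite graph, so it is an $\omega$-regular safety condition. The strategy $S_1$ wins from $u$. A chromatic strategy that wins from $u$ satisfies \eqref{eq:hyp} with $k=1$, and Theorem~\ref{thm:lower}(a) applies.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:pref} and~\ref{thm:classes}]
\emph{Upper bound on $Q_\infty$.} Following \cite[Corollary 4]{koz}, write $u\preceq v$ if for each $\beta\in\col(S_1,v)$ there is $\alpha\in\col(S_1,u)$ with $\alpha\sqsubseteq\beta$. This relation is reflexive and transitive. It is also total: if $u\not\preceq v$, then some $\beta\in\col(S_1,v)$ is below all of $\col(S_1,u)$, so $v\preceq u$. List the nodes so that $u_n\preceq\dots\preceq u_1$, and apply Theorem~\ref{thm:upper} with $k=n$ and $U_j=\{u_1,\dots,u_j\}$. The resulting $S_2$ has $n!\,q^n$ states. Each $\beta\in\col(S_2,u_j)$ lies in $\col(S_1,u_i)$ for some $i\le j$. As $u_j\preceq u_i$, there is $\alpha\in\col(S_1,u_j)$ with $\alpha\sqsubseteq\beta$.

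\emph{Upper bound on $Q_k$.} Number the classes $1,2,\dots$, starting with the best. Let $\nu(v)\le k+1$ be the largest number of a class that meets $\col(S_1,v)$. Fix $h$ with $k\le h\le n$, and apply Theorem~\ref{thm:upper} to the sets $U_j=\{v:\nu(v)\le j\}$, $j\in[h]$. If $\nu(v)\le k$, then $\col(S_2,v)\subseteq\col(S_1,U_{\nu(v)})$, and the latter set meets only classes with numbers at most $\nu(v)$. So $S_2$ is at least as good as $S_1$ from $v$. If $\nu(v)=k+1$, this is true of every strategy. Hence $Q_k\le N_h$.

\emph{Lower bounds.} Take either arena of Theorem~\ref{thm:lower}, and let $k\le n-1$. Let $\rho(\alpha)$ be the least $j\in[k]$ with $\alpha\in\col(S_1,[j])$, or $k+1$ if there is no such $j$. Put $\alpha\sqsubseteq\beta$ if $\rho(\alpha)\ge\rho(\beta)$. This preference relation has at most $k+1$ classes. Suppose that $S_2$ is at least as good as $S_1$ from every node. For $i\in[k]$ we have $\rho\le i$ on $\col(S_1,i)$, and therefore $\rho\le i$ on $\col(S_2,i)$. In other words, $\col(S_2,i)\subseteq\col(S_1,[i])$, which gives \eqref{eq:hyp}.

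Part (c) of Theorem~\ref{thm:lower} now yields $Q_k\ge\min\{N_k^*,n!\,q^n/2\}$. This minimum is at least $N_k^*/2$ because $N_k^*\le N_n=n!\,q^n$. Parts (b) and (c) with $k=n-1$ yield the lower bounds of Theorem~\ref{thm:pref}.

\emph{Fixed $k$.} There are at least $h!\,h^{n-h}$ surjections from $V$ onto $[h]$, and this expression is nondecreasing in $h$ for $h\le n$. Hence, for $k<h\le n$ and $q\ge2$,
\[
N_h\ge(k+1)!\,(k+1)^{n-k-1}q^n,\qquad\text{while}\qquad N_k\le(kq+1)^n\le(k+\tfrac12)^nq^n .
\]
If $n$ is large enough in terms of $k$, then $N_k\le N_h/2$ for all these $h$, including $h=n$. Then $N_k^*=N_k\le n!\,q^n/2$, and the two bounds on $Q_k$ coincide.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper}

The states of $S_2$ are the $k$-chains. The initial state is a $k$-chain that contains all nonempty labelings among $U_j\times\{m_{init}\}$, $j\in[k]$. It exists by Lemma~\ref{lem:extend}.

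Consider a state $x=\{f^1\subsetneq\dots\subsetneq f^k\}$ with top $f$ and level function $\ell$. For $v\in V_0\cap\dom f$, put $S_2(v,x)=S_1(v,f(v))$. At the other nodes of $V_0$, let $S_2$ play an arbitrary edge.

Call an edge $e$ leaving a node $u$ \emph{enabled} in $x$ if $u\in\dom f$, and either $u\in V_1$ or $e=S_1(u,f(u))$. Fix a color $\kappa$. For each node $v$ that is entered by an enabled edge of color $\kappa$, choose such an edge $e_v=(u_v,\kappa,v)$ with $\ell(u_v)$ as small as possible. For $i\in[k]$, let
\[
g^i=\bigl\{\,(v,\delta(f(u_v),e_v))\ :\ e_v\text{ is defined and }\ell(u_v)\le i\,\bigr\}.
\]
These are labelings, and $g^1\subseteq\dots\subseteq g^k$. Using Lemma~\ref{lem:extend}, let $\sigma(x,\kappa)$ be a $k$-chain that contains all the nonempty ones. All choices are fixed once for each pair $(x,\kappa)$, so $S_2$ is chromatic.

Fix $j\in[k]$ and let $U=U_j$. We prove the following by induction on the length of $w$.
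\begin{quote}
If $P(U,w)\ne\varnothing$, then the chain $x(w)$ has a member whose domain is $P(U,w)$ and which is contained in $R(U,w)$.
\end{quote}
By Lemma~\ref{lem:prefix}, this implies $\col(S_2,U)\subseteq\col(S_1,U)$.

For the empty word, take the member $U\times\{m_{init}\}$. Now suppose that $P(U,w\kappa)\ne\varnothing$. Then $P(U,w)\neq\varnothing$. Use the notation above for $x=x(w)$, and let $f^i$ be the member given by the induction hypothesis. We check that $g^i$ has the required properties for $w\kappa$.

The $S_2$-plays from $U$ with coloring $w$ all leave the memory in the state $x$. Their endpoints are exactly the nodes of level at most $i$. The edges by which they can be continued as $S_2$-plays are exactly the enabled edges leaving these nodes. So $v\in P(U,w\kappa)$ if and only if $v$ is entered by an enabled edge of color $\kappa$ from a node of level at most $i$. By the choice of $e_v$, this holds if and only if $e_v$ is defined and $\ell(u_v)\le i$. Thus $\dom g^i=P(U,w\kappa)$. In particular, $g^i$ is nonempty, so it is a member of $x(w\kappa)$.

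Finally, let $v\in\dom g^i$. Then $(u_v,f(u_v))\in f^i\subseteq R(U,w)$, so some $S_1$-play from $U$ with coloring $w$ ends in $u_v$ with the state $f(u_v)$. Since $e_v$ is enabled, appending $e_v$ gives an $S_1$-play. It has coloring $w\kappa$ and ends in $v$ with the state $\delta(f(u_v),e_v)=g^i(v)$. Hence $g^i\subseteq R(U,w\kappa)$, which completes the induction.\qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}

\subsection{The arenas and the strategy}

Put $r=n-1\ge3$, $V_0=\{0\}$ and $V_1=[r]$. The memory of $S_1$ is a counter with values in $M=\mathbb Z_q$, initially $0$. Table~\ref{tab:arena} lists the edges and their effect on the counter. The arena $\mathcal A_n$ has the colors $\mathtt a,\mathtt b,\mathtt c,\mathtt d,\mathtt z$. The arena $\mathcal A_n^+$ also has the colors $\mathtt a_1,\dots,\mathtt a_r$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
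\begin{tabular}{l|l|l}
Color & Edges that keep the counter & Other edges\\ \hline
$\mathtt a$ & $1\to2\to\dots\to r\to1$ & $r\to0$ sets it to $0$\\
$\mathtt b$ & $1\to2$, $2\to1$, loops at $3,\dots,r$ & none\\
each of $\mathtt c,\mathtt d$ & $1\to2\to\dots\to r\to0$ & $0\to1$ adds $1$ to it\\
$\mathtt z$ & none & $1\to0$ sets it to $0$\\
 & & $2\to0$ sets it to $1$\\ \hline
$\mathtt a_j$, $j\in[r]$ & loops at $1,\dots,r$ & $j\to0$ sets it to $0$
\end{tabular}
\caption{The edges of $\mathcal A_n$ and $\mathcal A_n^+$. The last row is present only in $\mathcal A_n^+$.}
\label{tab:arena}
\end{table}

Exactly two edges leave the node $0$. Both lead to $1$, and their colors are $\mathtt c$ and $\mathtt d$. When the counter equals $m$, the strategy $S_1$ takes the edge of color
\[
\gamma(m)=\begin{cases}\mathtt c&\text{if }m=0,\\ \mathtt d&\text{if }m\ne0.\end{cases}
\]

Fix one of the two arenas, a number $k\le r$, and a chromatic $Q$-state strategy $S_2$ satisfying \eqref{eq:hyp}. Unless stated otherwise, the arguments below apply to both arenas.

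\begin{definition}
For a state $x$ of $S_2$, let $\F(x)$ be the set of labelings $f$ for which there are a set $U\in\{[1],\dots,[k]\}$ and a word $w$ with
\[
x(w)=x,\qquad R(U,w)=f,\qquad P(U,w)=\dom f .
\]
We call $(U,w)$ a \textbf{witness} for $f\in\F(x)$. A set of labelings is \textbf{merged} if it is contained in $\F(x)$ for some state $x$.
\end{definition}

The labelings $[j]\times\{0\}$, $j\in[k]$, are witnessed by the empty word. So they form a merged $k$-chain.

We write a labeling as a tuple $f=(f_0\mid f_1,\dots,f_r)$, where $f_i=\bot$ if $i\notin\dom f$, and $f_i=f(i)$ otherwise. Our first lemma says that $S_2$ has to answer as $S_1$ does, even though other nodes also have edges of the colors $\mathtt c$ and $\mathtt d$.

\begin{lemma}
\label{lem:forced}
If $f\in\F(x)$ and $f_0\ne\bot$, then the edge $S_2(0,x)$ has color $\gamma(f_0)$.
\end{lemma}
\begin{proof}
Let $y=(\mathtt{bbc})^{r-1}\mathtt b$. From a node $i\in[r]$ there is exactly one path with coloring $\mathtt{bbc}$, and it ends in $i+1\bmod n$. No edge of color $\mathtt b$ leaves the node $0$. It follows that $y$ is the coloring of a path from the node $1$ that stays in $V_1$. It is not the coloring of a path from any other node: from $i\ge2$, the node $0$ is reached after $r-i+1\le r-1$ blocks, and the next letter is $\mathtt b$.

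Let $(U,w)$ be a witness for $f\in\F(x)$, and let $\kappa\in\{\mathtt c,\mathtt d\}$ be the color of $S_2(0,x)$. As $0\in P(U,w)$, we have $1\in P(U,w\kappa)$, and so $P(U,w\kappa y)\ne\varnothing$. By \eqref{eq:hyp} and Lemma~\ref{lem:prefix}, some $S_1$-play from $U$ has coloring $w\kappa y$. After $w\kappa$ this play must be at the node $1$. The only edge of color $\kappa$ into $1$ comes from $0$. So after $w$ the play is at $0$, and its counter is $f_0$ because $R(U,w)=f$. Therefore $\kappa=\gamma(f_0)$.
\end{proof}

\subsection{Operations on merged sets}

Adding a number to $\bot$ gives $\bot$. For $m\in\mathbb Z_q$, put $\langle\bot\rangle_m=\bot$ and $\langle t\rangle_m=m$ for every $t\in\mathbb Z_q$. Define the following maps on labelings:
\begin{align*}
\A(f)&=(\langle f_r\rangle_0\mid f_r,f_1,\dots,f_{r-1}),\\
\B(f)&=(\bot\mid f_2,f_1,f_3,\dots,f_r),\\
\T(f)&=(f_r\mid f_0+1,f_1,\dots,f_{r-1}),\\
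\A_j(f)&=(\langle f_j\rangle_0\mid f_1,\dots,f_r),\qquad j\in[r].
\end{align*}

\begin{lemma}
\label{lem:closure}
The image of a merged set under $\A$, $\B$ or $\T$ is merged. In $\mathcal A_n^+$, the same holds for each $\A_j$.
\end{lemma}
\begin{proof}
Fix a state $x$, and let $(U,w)$ be a witness for some $f\in\F(x)$. All edges of color $\mathtt a$ leave nodes of Player 1, so they are available against both strategies. From Table~\ref{tab:arena} we get $R(U,w\mathtt a)=\A(f)$ and $P(U,w\mathtt a)=\dom\A(f)$. Hence $\A$ maps $\F(x)$ into $\F(\sigma(x,\mathtt a))$. The same argument applies to $\B$ with the color $\mathtt b$, and to $\A_j$ with the color $\mathtt a_j$.

For $\T$, let $\kappa$ be the color of $S_2(0,x)$. It depends on $x$ but not on $f$. If $f_0\ne\bot$, then by Lemma~\ref{lem:forced} the plays of both strategies that are at $0$ after $w$ continue along the edge $(0,\kappa,1)$. All other edges of color $\kappa$ leave nodes of Player 1. So, whether or not $f_0=\bot$, we have $R(U,w\kappa)=\T(f)$ and $P(U,w\kappa)=\dom\T(f)$. Hence $\T$ maps $\F(x)$ into $\F(\sigma(x,\kappa))$.
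\end{proof}

An \emph{operation} is a composition of the maps $\A$, $\B$ and $\T$, written from right to left. By Lemma~\ref{lem:closure}, operations take merged sets to merged sets.

The map $\T$ shifts the entries cyclically, and $\T^n$ adds $1$ to every entry without moving it. So $\T^{nq}$ is the identity, and
\[
\T^{-1}(f)=(f_1-1\mid f_2,\dots,f_r,f_0)
\]
is an operation too. Also, any defined entry of a labeling can be moved to the position $0$ and given the value $0$ by a suitable power of $\T$.

The operation $\B^2$ replaces $f_0$ by $\bot$ and changes nothing else. Call a labeling $f$ \emph{clean} if $f_0=\bot$, and call a chain clean if its top is clean.

\begin{lemma}
\label{lem:tools}
Each of the following maps on clean labelings is the restriction of an operation:
\begin{enumerate}[(i)]
\item any permutation of the entries $f_1,\dots,f_r$;
\item for $i\in[r]$, replacing $f_i$ by $\bot$;
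\item for $i,j\in[r]$, possibly equal, and $m\in\mathbb Z_q$, replacing $f_j$ by $\langle f_i\rangle_m$.
\end{enumerate}
\end{lemma}
\begin{proof}
On clean labelings, $\B$ and $\B^2\A$ act as the transposition $(1\;2)$ and the cycle $(1\;2\;\dots\;r)$. These generate the symmetric group, which proves (i). Next, for a clean $f$,
\begin{align*}
\B^2\T(f)&=(\bot\mid\bot,f_1,\dots,f_{r-1}),\\
\B^2\T^{-1}\A(f)&=(\bot\mid f_1,\dots,f_{r-1},\langle f_r\rangle_0),\\
\B^2\T\A(f)&=(\bot\mid\langle f_r\rangle_1,f_r,f_1,\dots,f_{r-2}).
\end{align*}
Compose these maps on both sides with permutations from (i). The first line gives (ii). The second gives (iii) for $i=j$ and $m=0$. The third gives (iii) for $i\ne j$ and $m=1$. Finally, if an operation $\mathsf O$ gives (iii) for $i,j,m$, then $\T^n\mathsf O\T^{-n}$ gives it for $i,j,m+1$.
\end{proof}

\subsection{The structure of merged sets}

\begin{lemma}
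\label{lem:comparable}
Every merged set is totally ordered by inclusion.
\end{lemma}
\begin{proof}
Let $\{f,g\}$ be merged. Suppose first that $f_i$ and $g_i$ are both defined and differ. A power of $\T$ turns $\{f,g\}$ into a merged set $\{f',g'\}$ with $f'_0=0$ and $g'_0=g_i-f_i\ne0$. By Lemma~\ref{lem:forced}, one edge then has both the color $\mathtt c$ and the color $\mathtt d$, which is impossible. So $f$ and $g$ agree on their common domain.

It remains to show that their domains are nested. Otherwise there are nodes $i\in\dom f\setminus\dom g$ and $j\in\dom g\setminus\dom f$. As $n>2$, a power of $\T$ moves both positions into $[r]$. After applying $\B^2$ and a permutation, we may assume that $i=1$ and $j=2$. Let $f,g\in\F(x)$, and append the letter $\mathtt z$ to the words of their witnesses. For $f$ only the edge $1\to0$ can be used, and for $g$ only the edge $2\to0$. Hence the labelings $\{(0,0)\}$ and $\{(0,1)\}$ both lie in $\F(\sigma(x,\mathtt z))$. Since $q\ge2$, this contradicts the previous paragraph.
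\end{proof}

The next lemma says that one merged chain forces many others. Call a chain $(f,\ell)$ \emph{admissible} if $\dom f\ne V$, or if $\dom f=V$ and $\ell(i)=\ell(i+1)$ for some $0\le i<r$.

\begin{lemma}
\label{lem:spread}
Suppose that some $h$-chain is merged, where $1\le h\le n-1$. Then every admissible $h$-chain is merged. In $\mathcal A_n^+$, every $h$-chain is merged.
\end{lemma}
\begin{proof}
Let $(f,\ell)$ be the $h$-chain that we want to show to be merged.

\emph{Case 1: $(f,\ell)$ is clean.} Choose nodes $v_1,\dots,v_h\in[r]$ with $\ell(v_i)=i$. In the chain that is known to be merged, select one node of each level. As $h<n$, a power of $\T$ moves all selected positions into $[r]$. Erase all other entries using $\B^2$ and Lemma~\ref{lem:tools}(ii). Then use Lemma~\ref{lem:tools}(i) to move the selected position of level $i$ to $v_i$, for each $i$. We obtain a merged $h$-chain whose $i$th member has the domain $\{v_1,\dots,v_i\}$.

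Now, for each $v\in\dom f$ in turn, apply the operation of Lemma~\ref{lem:tools}(iii) that replaces the entry $g_v$ of a labeling $g$ by $\langle g_u\rangle_{f(v)}$, where $u=v_{\ell(v)}$. None of these steps changes which of the entries at $v_1,\dots,v_h$ are defined. So in the $i$th member the entry at $v$ becomes $f(v)$ if $\ell(v)\le i$, and $\bot$ otherwise. The entries outside $\dom f$ remain $\bot$. The resulting merged chain is $(f,\ell)$.

\smallskip
In the remaining cases we may replace $(f,\ell)$ by its image under any power of $\T$. Indeed, this image is an $h$-chain with cyclically shifted levels, and both $\T$ and $\T^{-1}$ preserve merged sets.

\emph{Case 2: $\dom f\ne V$.} A power of $\T$ makes the chain clean, and Case 1 applies.

\emph{Case 3: $\dom f=V$ and $\ell(i)=\ell(i+1)$ for some $i$.} We may assume that $\ell(0)=\ell(1)$ and $f_0=0$. Then each member $g$ of the chain has $g_0=\langle g_1\rangle_0$, and therefore
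\[
g=\A(\bot\mid g_2,\dots,g_r,g_1).
\]
The labelings $(\bot\mid g_2,\dots,g_r,g_1)$ form a clean $h$-chain, because every level contains a node other than $0$. This chain is merged by Case 1, and so is its image under $\A$.

These three cases cover all admissible chains.

\emph{Case 4: the arena is $\mathcal A_n^+$ and $\dom f=V$.} As $h<n$, two nodes have the same level. So we may assume that $\ell(0)=\ell(j)$ for some $j\in[r]$, and that $f_0=0$. Then each member $g$ equals $\A_j(\bot\mid g_1,\dots,g_r)$, and we conclude as in Case 3.
\end{proof}

\subsection{Counting the states}

We first deal with long merged chains.

\begin{lemma}
\label{lem:long}
If some $(n-1)$-chain is merged, then $Q\ge n!\,q^n/4$ in $\mathcal A_n$, and $Q\ge n!\,q^n/2$ in $\mathcal A_n^+$.
\end{lemma}
\begin{proof}
A \emph{ranking} is a bijection $\lambda\colon V\to[n]$. It \emph{refines} a surjection $\ell\colon V\to[n-1]$ if $\ell(u)<\ell(v)$ implies $\lambda(u)<\lambda(v)$. Each such $\ell$ ties exactly one pair of nodes and has exactly two refinements. Call a set $L$ of such surjections \emph{separated} if no ranking refines two different elements of $L$.

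Suppose that $L$ is separated and that the $(n-1)$-chain $(f,\ell)$ is merged for every total labeling $f$ and every $\ell\in L$. We claim that
\begin{equation}
\label{eq:packing}
Q\ge|L|\,q^n .
\end{equation}
Let two of these chains, $(f,\ell)$ and $(f',\ell')$, lie in the same set $\F(x)$. By Lemmas~\ref{lem:comparable} and~\ref{lem:extend}, they are contained in a common $n$-chain. Its only total member is its top, so $f=f'$. Its level function is a ranking that refines both $\ell$ and $\ell'$, so $\ell=\ell'$. This proves \eqref{eq:packing}.

In $\mathcal A_n^+$, let $L$ consist of the surjections whose tied pair has level $1$. Every ranking refines exactly one of them. So $L$ is separated and $|L|=n!/2$. By Lemma~\ref{lem:spread}, inequality \eqref{eq:packing} applies.

In $\mathcal A_n$ we have to use admissible chains. Put $p=\lfloor n/2\rfloor$, and consider the disjoint pairs $\{2s,2s+1\}$ for $0\le s<p$. Such a pair is \emph{close} in a ranking if its two nodes have consecutive ranks. Let $\Lambda$ be the set of rankings with at least one close pair. A given pair is close in $2(n-1)!$ rankings, and two given pairs are both close in $4(n-2)!$ rankings. By the Bonferroni inequality,
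\[
|\Lambda|\ \ge\ 2p\,(n-1)!-4\binom p2(n-2)!\ =\ 2p(n-p)\,(n-2)!\ \ge\ n!/2 .
\]
The last step uses $p(n-p)=\lfloor n^2/4\rfloor\ge n(n-1)/4$.

For $\lambda\in\Lambda$, take the close pair with the least $s$. Let $\ell_\lambda$ be the surjection that ties this pair and is refined by $\lambda$, and let $L=\{\ell_\lambda:\lambda\in\Lambda\}$. The other refinement $\lambda'$ of $\ell_\lambda$ is obtained by swapping the two ranks of this pair. As the pairs are disjoint, $\lambda'$ has the same close pairs as $\lambda$. Hence $\lambda'\in\Lambda$ and $\ell_{\lambda'}=\ell_\lambda$.

Thus every ranking $\lambda$ that refines some $\ell\in L$ belongs to $\Lambda$ and satisfies $\ell_\lambda=\ell$. So $L$ is separated and $|L|=|\Lambda|/2\ge n!/4$. All chains $(f,\ell)$ with $f$ total and $\ell\in L$ are admissible, so they are merged by Lemma~\ref{lem:spread}. Again \eqref{eq:packing} applies.
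\end{proof}

We can now finish the proof of Theorem~\ref{thm:lower}. Let $K$ be the largest number for which some $K$-chain is merged. We have $k\le K\le n$. By Lemma~\ref{lem:comparable}, each set $\F(x)$ has at most $K$ nonempty members, so it contains at most one $K$-chain. Therefore
\begin{equation}
\label{eq:count}
Q\ \ge\ \text{the number of merged $K$-chains}.
\end{equation}
Subsets of merged sets are merged, so Lemma~\ref{lem:long} applies whenever $K\ge n-1$.

\emph{Part (b).} Here $K\ge k=n-1$, and Lemma~\ref{lem:long} gives the bound.

\emph{Part (c).} If $K\ge n-1$, then $Q\ge n!\,q^n/2$ by Lemma~\ref{lem:long}. Otherwise $k\le K\le n-2$. Then all $K$-chains are merged by Lemma~\ref{lem:spread}, and \eqref{eq:count} gives $Q\ge N_K$.

\emph{Part (a).} Suppose first that $K=1$. Every $1$-chain is admissible, so Lemma~\ref{lem:spread} and \eqref{eq:count} give $Q\ge N_1=(q+1)^n-1$.

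For $K\ge2$ we show that
\begin{equation}
\label{eq:big}
Q\ge6\cdot2^{n-4}\,q^n .
\end{equation}
If $K\ge n-1$, this follows from Lemma~\ref{lem:long}, because $n!/4\ge6\cdot2^{n-4}$ for $n\ge4$.

Now let $2\le K\le n-2$, and let $s(t,K)$ denote the number of surjections from a $t$-element set onto $[K]$. There are $s(n-1,K)\,q^n$ different $K$-chains $(f,\ell)$ with $f$ total and $\ell(0)=\ell(1)$. They are admissible, hence merged, so $Q\ge s(n-1,K)\,q^n$ by \eqref{eq:count}. We have $s(3,2)=6$, and $s(K,K)=K!\ge6\cdot2^{K-3}$ for $K\ge3$. Moreover, $s(t+1,K)\ge K\,s(t,K)\ge2s(t,K)$. By induction, $s(t,K)\ge6\cdot2^{t-3}$ for all $t\ge\max\{3,K\}$. Taking $t=n-1$ proves \eqref{eq:big}.

Finally, $6>(3/2)^4$, and $3q/2\ge q+1$ because $q\ge2$. So \eqref{eq:big} gives
\[
Q>(3/2)^nq^n\ge(q+1)^n .
\]
This proves part (a) and completes the proof of the theorem.\qed

\end{document}
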